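# Answering Adaptive Convex Search Queries: An Efficient Reduction with a Near-Optimal Number of Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptively chosen queries whose correct answers form a convex subset of $\mathbb R^d$, such as requests for an approximate minimizer of a convex loss. Given a randomized estimator that is correct on each fixed query, we ask how many independent copies are needed to answer $T$ adaptive queries. For scalar queries, $\tilde O(\sqrt T)$ copies are known to suffice. We show that for outputs in the unit ball and Euclidean tolerance $\varepsilon$, the optimal number for a black-box reduction is
$$\tilde\Theta\big(\min\{T,\ \sqrt{dT}/\varepsilon,\ d\sqrt T\}\big).$$
Our reduction runs in polynomial time, knows nothing about the solution sets, and does not depend on their condition numbers. It adds noise shaped by a stable scatter estimate of the copies' outputs. The lower bound holds already for ellipsoids and follows from a fingerprinting identity on the orthogonal group.

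## 1 Introduction

Reusing randomness across adaptively chosen queries is a basic problem in data analysis. An estimator draws a seed $z\sim P$, which may be a block of samples, the data of one user, or a sketching matrix. On a query with solution set $C\subset\mathbb R^d$ it returns a point $q(z)$, and its analysis shows that
$$\Pr_{z\sim P}[q(z)\notin C]\le\beta. \tag{1}$$
This guarantee assumes that the query is independent of $z$. An analyst who chooses queries after seeing earlier answers breaks that assumption.

One remedy is to use a fresh copy of the estimator for each of the $T$ queries, as in sample splitting and sketch switching [BJWY20]. In one dimension there is a much cheaper one: release a differentially private median of $\tilde O(\sqrt T)$ copies [FS17, HKMMS20]. This reduction is now standard in adaptive data analysis, streaming and dynamic algorithms.

Learning problems, however, ask for a model and not only for its loss. Search problems can be much harder to protect against adaptivity than estimation problems [BKMNSS22]. Feng et al. [FFL+25] asked whether the $\sqrt T$ savings extend to them, and obtained such savings for near-neighbor search and least squares. Their privacy-based regression algorithm is specific to that problem, and its cost is polynomial in the condition number.

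We consider all search problems with convex solution sets. Existing privacy tools give two kinds of reductions. A noisy average needs $\tilde O(\sqrt{dT}/\varepsilon)$ copies to land within distance $\varepsilon$ of $C$, which is prohibitive at high accuracy. Private algorithms for finding a point in a convex hull [BMNS19, KSS20, KMMST25] avoid the polynomial dependence on $1/\varepsilon$, but pay at least $d^2\sqrt T$. To our knowledge, the optimal number of copies was not known.

### 1.1 Contributions and Technical Overview

We determine this number up to logarithmic factors. Theorem 4.1 gives an efficient reduction with $\tilde O(\min\{d,\sqrt d/\varepsilon\}\sqrt T)$ copies. Theorem 5.1 shows that no black-box reduction improves on the better of this and sample splitting. Our reduction also tolerates a failure probability $\beta=1/\tilde O(d)$, which is nearly the largest possible at high accuracy (Remark 4.2). Table 1 gives the comparison.

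| Method | Copies | Polynomial time |
|---|---|---|
| Fresh copy per query | $T$ | Yes |
| Noisy average | $\sqrt{dT}/\varepsilon$ | Yes |
| Exponential mechanism with Tukey depth (cf. [BMNS19]) | $d^2\sqrt T$ | No |
| Private linear programming [KMMST25] | $\mathrm{poly}(d)\sqrt T$ | Yes |
| **This work, upper bound** | $\min\{\sqrt{dT}/\varepsilon,\ d\sqrt T\}$ | Yes |
| **This work, lower bound** | $\min\{T,\ \sqrt{dT}/\varepsilon,\ d\sqrt T\}$ | n/a |

*Table 1: Copies used for $T$ adaptive convex search queries, ignoring logarithms. Rows two to four come from composing the stated private algorithm $T$ times.*

To hide the seeds we must add noise, and the noise must not leave a set that we cannot see. We therefore shape it using the copies' own outputs. Their empirical covariance is unsuitable, because it can be dominated by one copy in some direction. We instead use a Tyler-type scatter estimate, which softly discounts such points, and regularize it by the squared Riemannian distance to the identity.

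This regularizer has two effects. Strong convexity makes the estimate stable in relative Frobenius norm on every input. The optimality condition shows that each direction is either well represented by the data or receives negligible noise. Hence the noisy output is, up to a negligible error, a convex combination of the correct copies.

For the lower bound, the copies are Gaussian with a geometrically decaying spectrum in a random basis. A mechanism that adds little noise can be traced through the mean. One that adds much noise must keep it out of the thinnest directions, and can then be traced through the rotation. A single score captures both cases.

### 1.2 Related Work

Privacy was introduced as a tool for adaptive data analysis in [DFH+15, BNS+16]. Asi and Liu [AL23] answer adaptive vector queries that concentrate in a Euclidean ball of known radius. Following Bassily and Sun [BS23], they use privacy to show that each user's value stays in its typical set. Lemma 4.3 is a higher-moment version of that argument. Concentrated scalar queries on correlated data are studied in [RCS25].

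Noise shaped by an empirical covariance appears in [BGSUZ21, BHS23, KDH23], where accuracy relies on distributional assumptions. It is combined with strongly convex potentials in [KMV22]. Our objective is a penalized version of the scatter estimators of [Tyl87, KT91], whose geodesic convexity and regularization are studied in [Wie12, DT16].

The outer structure of our lower bound, which scores seeds and disables those that score highly, is interactive fingerprinting [HU14, SU15]. Integration by parts has been used for fingerprinting in [CWZ23, PH24]. Gaucher et al. [GLSUZ26] show that an unknown covariance forces dimension-dependent error in private mean estimation. In our setting the mechanism need not be private, and it need not estimate either the mean or the covariance.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The notation $\lesssim$ hides absolute constants. Tildes hide polylogarithmic factors in $d,T,1/\varepsilon,1/\beta$.

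**Definition 2.1 (Adaptive convex search).** Seeds $z_1,\dots,z_n$ are drawn independently from $P$, where $n\ge1$. In each round $t\in[T]$:

1. An analyst, who knows $P$ and the earlier answers, chooses a measurable map $q_t$ into $\mathbb B$ and a closed convex set $C_t$ satisfying (1).
2. The mechanism receives only the points $q_t(z_1),\dots,q_t(z_n)$ and outputs $\hat x_t$.

The mechanism may be randomized and may keep state. It is *$(\varepsilon,\gamma)$-accurate* if, for every $P$ and every analyst, with probability at least $1-\gamma$ we have $\mathrm{dist}(\hat x_t,C_t)\le\varepsilon$ for all $t$. Copy $i$ *fails* in round $t$ if $q_t(z_i)\notin C_t$.

### 2.1 Rényi Divergence

For $p\ge2$, let $D_p(Q\|Q')=\frac1{p-1}\log\mathbb E_{Q'}(dQ/dQ')^p$.

**Lemma 2.2.**

1. [Mir17] Post-processing does not increase $D_p$. If the next-step laws of two processes have divergence at most $a$ after every common history, then their $T$-step laws have divergence at most $Ta$.
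2. [Mir17] For every event $\mathcal E$, we have $Q(\mathcal E)\le\big(e^{D_p(Q\|Q')}Q'(\mathcal E)\big)^{1-1/p}$.
3. If $E$ is symmetric and $p\|E\|\le1/4$, then $D_p\big(\mathcal N(0,I)\,\|\,\mathcal N(b,e^E)\big)\le p(\|b\|^2+\|E\|_F^2)$.

The third item is a standard calculation, given in Appendix A.1.

### 2.2 Positive Definite Matrices

For $M,M'\succ0$, put $E=\log(M^{-1/2}M'M^{-1/2})$. Their Riemannian distance is $\delta(M,M')=\|E\|_F$, and the geodesic between them is $M_t=M^{1/2}e^{tE}M^{1/2}$.

**Lemma 2.3 ([Bha07], Section 6.1).** The function $\delta$ is a metric, and for $t\in[0,1]$,
$$\delta(I,M_t)^2\le(1-t)\,\delta(I,M)^2+t\,\delta(I,M')^2-t(1-t)\,\delta(M,M')^2 .$$

### 2.3 Gaussian Concentration

**Lemma 2.4 (see [Led01, Jan97]).** Let $g\sim\mathcal N(0,I_d)$. Then $\Pr[\|g\|>\sqrt d+\sqrt{2s}]\le e^{-s}$ for $s>0$. There is an absolute constant $C_2$ such that every mean-zero polynomial $F$ of degree at most two satisfies
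$$\Pr\big[|F(g)|>C_2s\sqrt{\mathrm{Var}\,F(g)}\big]\le e^{-s}\qquad\text{for } s\ge1 .$$

## 3 Stable Aggregation Inside the Convex Hull

Our reduction rests on a procedure that maps arbitrary points of $\mathbb B$ to a random point near their convex hull. The law of its output barely changes when a few inputs are deleted. It works in homogeneous coordinates, so we write $D=d+1$.

> **Algorithm 1: Stable aggregation**
>
> **Input:** points $X=(x_1,\dots,x_n)$ in $\mathbb B$, and parameters $\varepsilon\in(0,1]$, $\rho>0$, $\ell\ge1$.
>
> 1. Set $H=16/\varepsilon$, $\sigma=1/(5\sqrt\ell)$ and $y_i=H\cdot(1,x_i)\in\mathbb R^D$.
> 2. Let $M\succ0$ minimize
> $$\Phi_X(M)=\rho\sum_i\log(1+y_i^\top M^{-1}y_i)+\tfrac12\|\log M\|_F^2 .$$
> 3. Set $w_i=(1+y_i^\top M^{-1}y_i)^{-1/2}$ and $m=\rho\sum_iw_iy_i$.
> 4. Draw $Y=(Y_0,\dots,Y_d)\sim\mathcal N(m,\sigma^2M)$.
>
> **Output:** $\mathcal A(X)=(Y_1,\dots,Y_d)/Y_0$.

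The next theorem states its guarantees.

**Theorem 3.1.** Suppose that $\ell\ge\log(2\rho nH^2)$, and let $W=\min\{2D\ell,\ 32\sqrt D/\varepsilon\}$. For every $X\in\mathbb B^n$:

1. *(Stability.)* If $X'$ is obtained by deleting $s$ points, $p\ge2$ and $ps\rho\le1/4$, then
$$D_p(\mathcal A(X)\,\|\,\mathcal A(X'))\le256\,p\,\ell^3s^2\rho^2 .$$
2. *(Accuracy.)* If $\rho n\ge W$ and $J\subset[n]$ is a fixed set with $|J|\le1/(8\rho)$, then with probability at least $1-(n+1)e^{-\ell}$ the output is within $\varepsilon$ of $\mathrm{conv}\{x_i:i\notin J\}$.

We keep the assumption on $\ell$ throughout this section. Both parts use the optimality condition for $M$. Define
$$v_i=w_iM^{-1/2}y_i,\qquad\Lambda=\log M,$$
and note that $\|v_i\|^2=1-w_i^2\le1$. The following three lemmas are proved in Appendix A.

**Lemma 3.2.** The minimizer $M$ exists and is unique. It satisfies $\Lambda=\rho\sum_iv_iv_i^\top$ and $0\preceq\Lambda\preceq\ell I$.

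We begin with stability. Let $M',m'$ be computed from $X'$. Each point contributes a $\rho$-Lipschitz term to a strongly convex objective, so deleting a few points moves the minimizer only slightly.

**Lemma 3.3.** $\delta(M,M')\le s\rho$.

Moving $M$ changes all the weights at once. Lemma 3.2 controls their combined effect without a loss in the dimension.

**Lemma 3.4.** If $s\rho\le1/4$, then $\|M^{-1/2}(m-m')\|\le3\ell s\rho$.

*Proof of Theorem 3.1, part 1.* Apply the map $Y\mapsto\sigma^{-1}M^{-1/2}(Y-m)$ to both Gaussians. They become $\mathcal N(0,I)$ and $\mathcal N(b,e^E)$, where $\|E\|_F\le s\rho$ and $\|b\|\le15\ell^{3/2}s\rho$. By Lemma 2.2, the divergence is at most $p(225\ell^3+1)s^2\rho^2$. ∎

For accuracy, we absorb both the noise and the points of $J$ into the coefficients of the remaining points.

**Proposition 3.5.** Fix $J$ with $|J|\le1/(8\rho)$. With probability at least $1-(n+1)e^{-\ell}$,
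$$Y=\sum_{i\notin J}c_iy_i+r,\qquad\text{where } c_i\ge\rho w_i/2\ \text{ and }\ \|r\|\le\sqrt D .$$

*Proof.* Write $Y=m+\sigma M^{1/2}g$ with $g\sim\mathcal N(0,I_D)$. Then
$$M^{-1/2}Y=\rho\sum_{i\notin J}v_i+\xi,\qquad\xi=\sigma g+\rho\sum_{i\in J}v_i .$$
Let $\Lambda_J=\rho\sum_{i\in J}v_iv_i^\top$, so that $\|\Lambda_J\|\le1/8$. Let $\Pi$ project onto the eigenvectors of $\Lambda$ with eigenvalue at least $1$. On the range of $\Pi$, the operator $\Pi(\Lambda-\Lambda_J)\Pi$ has an inverse of norm at most $8/7$. Let $h$ be this inverse applied to $\Pi\xi$, and put $\zeta=\xi-(\Lambda-\Lambda_J)h$. Lemma 3.2 gives
$$Y=\sum_{i\notin J}\rho w_i\big(1+\langle v_i,h\rangle\big)y_i+M^{1/2}\zeta .$$

Each $\langle v_i,h\rangle$ is Gaussian, with mean at least $-1/7$ and standard deviation at most $8\sigma/7$. It is therefore below $-1/2$ with probability at most $\exp(-(5/16)^2/(2\sigma^2))\le e^{-\ell}$. This gives the bound on the coefficients.

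For the residual, $\Pi\zeta=0$ by the choice of $h$, and $(I-\Pi)\Lambda h=0$. Hence $\zeta=(I-\Pi)(\xi+\Lambda_Jh)$ and $\|\zeta\|\le\frac87\|\xi\|$. Except with probability $e^{-\ell}$,
$$\|\xi\|\le\sigma(\sqrt D+\sqrt{2\ell})+\tfrac18\le\sqrt D/2,$$
where we used $D\ge2$. On the kernel of $\Pi$, the eigenvalues of $M$ are at most $e$. Thus $\|M^{1/2}\zeta\|\le\frac47\sqrt{eD}\le\sqrt D$. A union bound completes the proof. ∎

*Proof of Theorem 3.1, part 2.* Work on the event of Proposition 3.5, and let $c=\sum_{i\notin J}c_i$. We claim that $cH\ge4\sqrt D/\varepsilon$.

If $\rho n\ge2D\ell$, then $w_i\ge w_i^2=1-\|v_i\|^2$ gives
$$2c\ge\rho n-\tfrac18-\mathrm{tr}\,\Lambda\ge D\ell-\tfrac18\ge D/2,$$
which proves the claim. Otherwise $\rho n\ge32\sqrt D/\varepsilon$. Since $M\succeq I$, we have $w_i\ge1/(2H)$, so $cH\ge(\rho n-\frac18)/4\ge\rho n/8$. The claim holds again.

Consequently $Y/(cH)=(1,\bar x)+(r_0,r_1)$, where $\bar x\in\mathrm{conv}\{x_i:i\notin J\}$ and $\|(r_0,r_1)\|\le\varepsilon/4$. Therefore
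$$\|\mathcal A(X)-\bar x\|=\frac{\|r_1-r_0\bar x\|}{1+r_0}\le\varepsilon. \qquad∎$$

**Remark 3.6 (Running time).** The function $\Phi_X$ is geodesically $1$-strongly convex. Along a unit-speed geodesic, each logarithmic term has second derivative at most $1$. The regularizer has second derivative at most $1+\delta(I,M)$, since the sectional curvature is at least $-1/2$. On the sublevel set $\{\Phi_X\le\Phi_X(I)\}$ we have $\delta(I,M)^2\le2\rho n\log(1+2H^2)$.

Riemannian gradient descent [ZS16] therefore reaches distance $\eta$ from $M$ in $\mathrm{poly}(n,\log H)\log(1/\eta)$ steps. Each step uses matrix arithmetic and a constant number of eigendecompositions. By the calculation in Appendix A.4 and Lemma 2.2, this error changes the output law by $O(\ell^{3/2}\eta)$ in total variation. Taking $\eta\ll\gamma/(T\ell^{3/2})$ suffices below.

## 4 Near-Optimal Number of Copies for Adaptive Convex Search

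Our mechanism runs Algorithm 1 on the copies' outputs in every round, with fresh noise.

**Theorem 4.1 (Upper bound).** Let $\varepsilon\in(0,1]$ and $\gamma\in(0,1/2]$. For a large enough absolute constant $C_1$, set
$$\ell=\Big\lceil C_1\log\frac{dT}{\varepsilon\gamma}\Big\rceil,\qquad\rho=\frac1{16\ell^{5/2}\sqrt T},\qquad n=\lceil W/\rho\rceil,$$
with $W$ as in Theorem 3.1. If $\beta\le1/(700W)$, then the mechanism is $(\varepsilon,\gamma)$-accurate. It uses
$$n=O\Big(\ell^{5/2}\sqrt T\cdot\min\big\{d\ell,\ \sqrt d/\varepsilon\big\}\Big)$$
copies.

**Remark 4.2.** The condition on $\beta$ is nearly necessary at high accuracy. Let $q_t(z)$ be a uniform vertex of a regular simplex inscribed in $\mathbb B$, and let $C_t$ be an independent uniform facet. Then $\beta=1/(d+1)$. Every point has nonnegative inner product with some vertex, and so is at distance at least $1/d$ from the opposite facet. For $\varepsilon<1/d$ and $T\ge d+1$, no number of copies gives success probability above $1/e$.

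To prove the theorem, we show that stability prevents the analyst from making many copies fail together.

**Lemma 4.3.** Let $\ell\ge2$ be an integer and let $\beta\ge e^{-\ell}$. Suppose that each round is answered by a randomized map $\mathcal A$ such that $D_\ell(\mathcal A(X)\|\mathcal A(X'))\le\ell/T$ whenever $X'$ omits $\ell$ points of $X$. Then the number $F_t$ of copies that fail in round $t$ satisfies
$$\Pr[F_t>f]\le(2e^2n\beta/f)^\ell\qquad\text{for all }f\ge2\ell .$$

*Proof.* Fix a set $K$ of $\ell$ copies, and consider the interaction in which the mechanism ignores them. Condition on all seeds and on the analyst's coins. By Lemma 2.2, the divergence of the real transcript from the modified one is at most $\ell$. The seeds and coins have the same law in both interactions, so the bound also holds for the joint laws.

In the modified interaction, $(q_t,C_t)$ is independent of the seeds in $K$. All of them therefore fail with probability at most $\beta^\ell$. In the real interaction, this probability is at most
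$$(e^\ell\beta^\ell)^{1-1/\ell}\le(e^2\beta)^\ell .$$
Summing over ordered choices of $K$ gives $\mathbb E[F_t(F_t-1)\cdots(F_t-\ell+1)]\le(e^2n\beta)^\ell$. This product is at least $(f/2)^\ell$ when $F_t>f$, and Markov's inequality applies. ∎

*Proof of Theorem 4.1.* Increasing $\beta$ only strengthens the analyst, so assume $\beta=1/(700W)$. Each of $2\rho nH^2$, $700W$ and $T(n+2)/\gamma$ is bounded by a fixed polynomial in $\ell$ and $dT/(\varepsilon\gamma)$. For large $C_1$, all three are at most $e^\ell$.

Apply Theorem 3.1 with $p=s=\ell$, which is allowed because $\ell^2\rho\le1/4$. The divergence in one round is at most $256\ell^6\rho^2=\ell/T$. Now use Lemma 4.3 with $f=1/(8\rho)\ge2\ell$. Since $\rho n\le2W$,
$$\Pr[F_t>1/(8\rho)]\le(32e^2W\beta)^\ell\le e^{-\ell}.$$

The set $J$ of failing copies is determined before the noise of round $t$ is drawn. If $|J|\le1/(8\rho)$, then except with probability $(n+1)e^{-\ell}$ the answer is within $\varepsilon$ of the convex hull of the other outputs. That hull lies in $C_t$. The total failure probability is at most $T(n+2)e^{-\ell}\le\gamma$. ∎

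### 4.1 Implication for Streaming Convex Optimization

Suppose that each prefix of a stream defines a convex $G$-Lipschitz objective $f$ on a known closed convex set $\Theta\subset\mathbb B$.

**Corollary 4.4.** Suppose that on every fixed prefix, a streaming algorithm returns $x\in\Theta$ with $f(x)\le\alpha\min_\Theta f+\eta$, except with probability $1/(700W)$. Then $\tilde O(d\sqrt T)$ copies answer $T$ queries on an adaptively chosen stream. With probability at least $2/3$, every answer satisfies $f(x)\le\alpha\min_\Theta f+\eta+G\varepsilon$.

*Proof.* The seed is the algorithm's randomness, and $C_t$ is the stated sublevel set. Apply Theorem 4.1 and project each answer onto $\Theta$. The projection does not increase the distance to $C_t$. ∎

For least squares over a ball under turnstile updates, the corollary applies to any sketch-and-solve algorithm with this failure probability. The number of copies does not depend on the condition number, and is polylogarithmic in $1/\varepsilon$.

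### 4.2 Solution Sets of Known Shape

If the mechanism is told the shape of the solution set and is allowed a logarithmic dilation, it can save a further factor of $\sqrt d$. This holds for every shape. The proof is in Appendix B.

**Proposition 4.5.** Let $\varepsilon,\gamma\le1/2$ and $\beta\le1/400$. Suppose that $C_t=\theta_t+K_t$, where $\theta_t\in\mathbb B$ is hidden and $K_t$ is an origin-symmetric compact convex set revealed to the mechanism. Let $N=\lceil\log_2(1/\varepsilon)\rceil$, and let $\ell$ be as in Theorem 4.1. There is a mechanism with $O(\ell\sqrt{TN(d+\ell)})$ copies that, with probability at least $1-\gamma$, answers every query within distance $\varepsilon$ of $\theta_t+2NK_t$.

## 5 A Matching Lower Bound

We now show that Theorem 4.1 is nearly tight. When the shape is hidden, even a large dilation does not help.

**Theorem 5.1 (Lower bound).** There are absolute constants $C_0,\varepsilon_0>0$ such that the following holds. Let $\beta\in(0,1)$, $\lambda=\log(6T/\beta)$, $d\ge C_0\lambda$ and $\varepsilon\le\varepsilon_0$. Every $(\varepsilon,1/3)$-accurate mechanism uses
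$$n\gtrsim\frac{\min\{T,\ \sqrt{dT}/\varepsilon,\ d\sqrt T\}}{\lambda\log^2d}$$
copies. This holds even if every $C_t$ is an ellipsoid and accuracy is measured after dilating $C_t$ about its center by the factor $\min\{1/\varepsilon,\sqrt d\}$.

Using a fresh copy in each round is $(0,1/3)$-accurate when $\beta\le1/(3T)$. Thus, under the hypotheses of Theorem 5.1 and for $\beta\le\min\{1/(3T),1/(700W)\}$, the optimal number of copies is the one stated in the abstract.

**Parameters.** Replace $\varepsilon$ by $\max\{\varepsilon,d^{-1/2}\}$. This makes the mechanism's task easier, leaves the claimed bound unchanged, and makes the dilation factor equal to $1/\varepsilon$. Let $L=\lceil2\log_2(1/\varepsilon)\rceil+1\lesssim\log d$.

By discarding fewer than $L$ coordinates and projecting the answers onto the rest, we may assume that $d=kL$. Split each vector $u$ into blocks $u_{[1]},\dots,u_{[L]}\in\mathbb R^k$. Let $S$ be the diagonal matrix that multiplies block $j$ by $s_j=2^{1-j}$, so that $s_L\le\varepsilon^2$. Set $\kappa=144L\varepsilon^2d$. For suitable $C_0$ and $\varepsilon_0$, we have
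$$k\ge4,\qquad\kappa\le k/16,\qquad d\ge2\lambda .$$
For $g,u\in\mathbb R^d$, define the score
$$\psi(g,u)=\frac{\frac32\sum_{j=1}^{L-1}j\,\langle g_{[j]},u_{[j]}\rangle\langle g_{[j+1]},u_{[j+1]}\rangle+\kappa\langle g_{[1]},u_{[1]}\rangle}{\|u\|^2+\kappa}.$$
The threshold for disabling a seed is $Z=C_2\lambda\sqrt{T(L^2+\kappa)}$.

> **Algorithm 2: The analyst**
>
> A seed is $z=(g^1,\dots,g^T)$, with independent $g^t\sim\mathcal N(0,I_d)$. Initially every seed is *active*. In round $t$:
>
> 1. Draw $\mu\sim\mathcal N(0,I_d)$ and an independent Haar orthogonal matrix $O$. Put $x(z)=\mu+OSg^t$.
> 2. Set $q_t(z)=x(z)/(4\sqrt d)$ if $z$ is active and $\|x(z)\|\le4\sqrt d$. Otherwise set $q_t(z)=0$.
> 3. If $\|\mu\|\le2\sqrt d$, set $C_t=\{(\mu+OSg)/(4\sqrt d):\|g\|\le2\sqrt d\}$. Otherwise set $C_t=\mathbb B$.
> 4. Receive $\hat x_t$ and put $u^t=O^\top(4\sqrt d\,\hat x_t-\mu)$.
> 5. Permanently deactivate every seed with $\sum_{t'\le t}\psi(g^{t'},u^{t'})>Z$.

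Step 5 defines a subset of the seed space, so the analyst does not need to know the sampled seeds. We first check that the queries are legal.

**Lemma 5.2.** Every query of Algorithm 2 satisfies (1).

*Proof.* Fix the history and draw a fresh seed. For fixed $u$, the terms of $\psi(g,u)$ have mean zero and are uncorrelated. Hence
$$\mathrm{Var}\,\psi(g,u)=\frac{\frac94\sum_jj^2\|u_{[j]}\|^2\|u_{[j+1]}\|^2+\kappa^2\|u_{[1]}\|^2}{(\|u\|^2+\kappa)^2}\le L^2+\kappa .$$
Each cumulative score is thus a mean-zero quadratic polynomial with variance at most $T(L^2+\kappa)$. By Lemma 2.4, the seed is inactive with probability at most $Te^{-\lambda}=\beta/6$. An active seed can fail only if $\|g^t\|>2\sqrt d$, which has probability at most $e^{-d/2}\le\beta/6$. ∎

Call round $t$ *good* if $\|u^t_{[L]}\|\le6\varepsilon\sqrt d$, and *bad* otherwise. If $\|\mu\|\le2\sqrt d$ and the answer is within $\varepsilon$ of the dilated ellipsoid, then the round is good, because
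$$\|u^t_{[L]}\|\le2s_L\sqrt d/\varepsilon+4\varepsilon\sqrt d\le6\varepsilon\sqrt d .$$
The main lemma says that good answers must correlate with the active copies.

**Lemma 5.3 (Fingerprinting).** Condition on all randomness used before round $t$, and let $A\subset[n]$ be the set of active copies. Then
$$\mathbb E\sum_{i\in A}\psi(g_i^t,u^t)\ \ge\ \frac k2-kL\Pr[\text{round $t$ is bad}].$$

*Proof.* We drop the index $t$ and write $Q=\|u\|^2+\kappa$. The answer is a randomized function of the points $x_i=x(z_i)$ for $i\in A$. Given these points and the answer, the density of $(\mu,O)$ with respect to Lebesgue and Haar measure is proportional to $e^{-V}$, where
$$V=\tfrac12\|\mu\|^2+\tfrac12\sum_{i\in A}\|g_i\|^2,\qquad g_i=S^{-1}O^\top(x_i-\mu).$$
Let $\partial$ denote differentiation along a flow that preserves the base measure. Integration by parts gives
$$\mathbb E[\partial F]=\mathbb E[F\,\partial V]. \tag{2}$$
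The functions $F$ used below are bounded and have bounded derivatives along the flows. The orthogonal group is compact and $e^{-V}$ has Gaussian decay in $\mu$, so there are no boundary terms.

*Rotations.* Take a coordinate $a$ in block $j$ and a coordinate $b$ in block $j+1$. Multiply $O$ on the right by rotations of the $(a,b)$ plane, oriented so that $\partial u_a=-u_b$ and $\partial u_b=u_a$. Each vector $Sg_i$ rotates in the same way. Hence $\partial Q=0$ and
$$\partial V=\Big(\frac{s_j}{s_{j+1}}-\frac{s_{j+1}}{s_j}\Big)\sum_{i\in A}g_{i,a}g_{i,b}=\frac32\sum_{i\in A}g_{i,a}g_{i,b}.$$
For $F=u_au_b/Q$ we have $\partial F=(u_a^2-u_b^2)/Q$. Summing (2) over $a$ and $b$ gives
$$\mathbb E\sum_{i\in A}\frac{\frac32\langle g_{i,[j]},u_{[j]}\rangle\langle g_{i,[j+1]},u_{[j+1]}\rangle}{Q}=k\,\mathbb E\frac{\|u_{[j]}\|^2-\|u_{[j+1]}\|^2}{Q}.$$
Multiply by $j$ and sum over $j<L$. The quadratic parts of the scores then have total expectation
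$$k\,\mathbb E\frac{\|u\|^2-L\|u_{[L]}\|^2}{Q}. \tag{3}$$

*Translations.* Take a coordinate $a$ in block $1$, and move $\mu$ along the negative of the $a$-th column of $O$. Then $\partial u_a=1$, the other coordinates of $u$ are fixed, and $\partial V=\sum_{i\in A}g_{i,a}-(O^\top\mu)_a$. Apply (2) to $F=\kappa u_a/Q$ and sum over $a$. This gives
$$\mathbb E\sum_{i\in A}\frac{\kappa\langle g_{i,[1]},u_{[1]}\rangle}{Q}=\mathbb E\Big[\frac{k\kappa}Q-\frac{2\kappa\|u_{[1]}\|^2}{Q^2}+\frac{\kappa\langle(O^\top\mu)_{[1]},u_{[1]}\rangle}{Q}\Big].$$
We have $Q\ge2\sqrt\kappa\|u\|$ and $\mathbb E\|(O^\top\mu)_{[1]}\|\le\sqrt k$. The right side is therefore at least
$$\mathbb E\frac{k\kappa}Q-\frac12-\frac{\sqrt{\kappa k}}2\ \ge\ \mathbb E\frac{k\kappa}Q-\frac k4 . \tag{4}$$

Adding (3) and (4), the expected total score is at least $\frac{3k}4-k\,\mathbb E[L\|u_{[L]}\|^2/Q]$. The ratio in this expectation is at most $1/4$ in a good round, by the choice of $\kappa$. It is always at most $L$. ∎

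*Proof of Theorem 5.1.* If $T<8L$, the bound follows from $n\ge1$, so assume $T\ge8L$. Let $\tau$ be the first bad round, or $\infty$ if there is none. By Lemma 5.2 and the accuracy of the mechanism,
$$\Pr[\tau\le T]\le\tfrac13+Te^{-d/2}\le\tfrac12 .$$
Let $\Psi$ be the total score of the active copies over the rounds $t\le\min\{\tau,T\}$. The event $\{\tau\ge t\}$ is determined before round $t$, so Lemma 5.3 gives
$$\mathbb E\Psi\ge\sum_{t=1}^T\Big(\frac k2\Pr[\tau\ge t]-kL\Pr[\tau=t]\Big)\ge\frac{kT}4-kL\ge\frac{kT}8 .$$

On the other hand, each copy contributes at most $Z$ plus its score in its last counted round. We have $|\psi(g,u)|\le2L\|g\|^2+\kappa$ for all $u$, and $\mathbb E\max_t\|g^t\|^2\lesssim d+\log T\lesssim d$. Hence $\mathbb E\Psi\lesssim n(Z+Ld)$. Combining the two bounds,
$$n\gtrsim\min\Big\{\frac{kT}{Ld},\ \frac{k\sqrt T}{\lambda(L+\varepsilon\sqrt{Ld})}\Big\}\gtrsim\frac{\min\{T,\ d\sqrt T,\ \sqrt{dT}/\varepsilon\}}{\lambda L^2}. \qquad∎$$

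## 6 Conclusion

We have determined, up to logarithmic factors, how many copies a black-box reduction needs for adaptive convex search. At high accuracy, reusing copies improves on sample splitting only once $T$ exceeds roughly $d^2$, and an efficient reduction attains the improvement.

Several questions remain. We have not optimized the logarithmic factors, and we do not know whether a constant dilation suffices in Proposition 4.5. Our lower bound applies to mechanisms that see only the outputs of the copies. It would be interesting to prove a matching space lower bound for a concrete problem such as turnstile regression.

## A Missing Proofs in Sections 2 and 3

### A.1 Proof of Lemma 2.2, item 3

After diagonalizing $E$, both laws are products, so it suffices to treat one dimension. Let $|p\nu|\le1/4$ and put $s=1+p(e^\nu-1)\ge1+p\nu\ge3/4$. Gaussian integration gives
$$D_p\big(\mathcal N(0,1)\,\|\,\mathcal N(b,e^\nu)\big)=\frac{pb^2}{2s}+\frac{p\nu-\log s}{2(p-1)} .$$
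The first term is at most $pb^2$. Since $\log s\ge p\nu-p^2\nu^2$ and $p\ge2$, the second is at most $p\nu^2$. ∎

### A.2 Proof of Lemma 3.2

Let $\varphi_i(M)=\log(1+y_i^\top M^{-1}y_i)$. Consider a geodesic $M_t=M^{1/2}e^{tE}M^{1/2}$, and let $\nu_j$ be the eigenvalues of $E$. For some $a_j\ge0$,
$$\varphi_i(M_t)=\log\Big(1+\sum_ja_je^{-t\nu_j}\Big).$$
This function of $t$ is convex and $\|E\|$-Lipschitz. Together with Lemma 2.3, convexity gives
$$\Phi_X(M_t)\le(1-t)\Phi_X(M_0)+t\Phi_X(M_1)-\tfrac12t(1-t)\|E\|_F^2 .$$
The sublevel sets of $\Phi_X$ are compact, so a minimizer $M$ exists. Taking $M_0=M$ and letting $t\downarrow0$ shows that
$$\Phi_X(M')\ge\Phi_X(M)+\tfrac12\delta(M,M')^2\qquad\text{for all }M'\succ0 . \tag{5}$$
In particular, the minimizer is unique.

The derivative of $\Phi_X(M_t)$ at $t=0$ is $-\rho\sum_iv_i^\top Ev_i+\mathrm{tr}(E\log M)$. It vanishes for every symmetric $E$, so $\Lambda=\rho\sum_iv_iv_i^\top\succeq0$.

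Finally, let $\nu$ be the largest eigenvalue of $\Lambda$, with unit eigenvector $a$. Since $\|y_i\|^2\le2H^2$,
$$\nu=\rho\sum_iw_i^2e^{-\nu}\langle y_i,a\rangle^2\le2\rho nH^2e^{-\nu}.$$
Thus $\nu\le\max\{1,\log(2\rho nH^2)\}\le\ell$. ∎

### A.3 Proof of Lemma 3.3

Let $K$ be the set of deleted indices. Apply (5) to both $\Phi_X$ and $\Phi_{X'}$, and add the inequalities. This gives
$$\delta(M,M')^2\le\rho\sum_{i\in K}\big(\varphi_i(M')-\varphi_i(M)\big)\le s\rho\,\delta(M,M'),$$
where the last step uses the Lipschitz bound from Appendix A.2. ∎

### A.4 Proof of Lemma 3.4

Let $E=\log(M^{-1/2}M'M^{-1/2})$ and $G=e^{-E}-I$. By Lemma 3.3, $\|G\|_F\le2\|E\|_F\le2s\rho\le1/2$. For $i\notin K$, the two weights satisfy
$$(w_i/w_i')^2=1+v_i^\top Gv_i .$$
Put $a_i=1-w_i'/w_i$. Since $|1-(1+x)^{-1/2}|\le|x|$ for $|x|\le1/2$, we have $a_i^2\le(v_i^\top Gv_i)^2\le v_i^\top G^2v_i$. Lemma 3.2 then gives
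$$\rho\sum_{i\notin K}a_i^2\le\mathrm{tr}(G^2\Lambda)\le4\ell s^2\rho^2 .$$
For every unit vector $b$, the Cauchy–Schwarz inequality yields
$$\rho\sum_{i\notin K}a_i\langle v_i,b\rangle\le\sqrt{4\ell s^2\rho^2}\,\sqrt{b^\top\Lambda b}\le2\ell s\rho .$$
Finally, $M^{-1/2}(m-m')=\rho\sum_{i\in K}v_i+\rho\sum_{i\notin K}a_iv_i$. Its norm is at most $s\rho+2\ell s\rho\le3\ell s\rho$. ∎

## B Missing Proof in Section 4

### B.1 Proof of Proposition 4.5

Take $n=\lceil4\ell\sqrt{TN}(\sqrt d+\sqrt{2\ell})\rceil$. Fix a round, drop its index, and let $x_1,\dots,x_n$ be the copies' outputs. Start from $a_0=0$. For $j=0,\dots,N-1$, put $r_j=2^{-j}$ and do the following.

1. Let $p_i$ be the Euclidean projection of $a_j$ onto $x_i+(2j+1)K$.
2. Let $\Delta_i$ be $p_i-a_j$, clipped to norm $r_j$.
3. Set $a_{j+1}=a_j+\frac1n\sum_i\Delta_i+\mathcal N(0,\sigma_j^2I)$, where $\sigma_j=r_j\ell\sqrt{TN}/n$.

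The answer is $a_N$.

Deleting $\ell$ points, with the normalization $1/n$ kept fixed, moves the mean of step $j$ by at most $\ell r_j/n$. By Lemma 2.2, each step has divergence $D_\ell$ at most $\ell/(TN)$, and each round has divergence at most $\ell/T$. Apply Lemma 4.3 with $\beta=1/400$ and $f=n/8\ge2\ell$. Except with probability $e^{-\ell}$, at most $n/8$ copies fail in the round. By Lemma 2.4, each noise vector has norm at most $r_j/4$ except with probability $e^{-\ell}$. These events hold in all rounds with probability at least $1-T(N+1)e^{-\ell}\ge1-\gamma$.

On these events, we show by induction that $\mathrm{dist}(a_j,\theta+2jK)\le r_j$. This holds for $j=0$ because $\theta\in\mathbb B$. For a copy that does not fail,
$$\theta+2jK\ \subset\ x_i+(2j+1)K\ \subset\ \theta+(2j+2)K .$$
Hence $\Delta_i$ is not clipped, and $a_j+\Delta_i\in\theta+(2j+2)K$. By convexity, the average of $a_j+\Delta_i$ over these copies lies in the same set. Including the failing copies moves the average by at most $2r_j/8$, and the noise moves it by at most $r_j/4$. Therefore $\mathrm{dist}(a_{j+1},\theta+2(j+1)K)\le r_{j+1}$. The claim follows because $r_N\le\varepsilon$. ∎
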